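# When Slow Memory Escapes Weight Decay: A Sharp Norm Threshold for AdEMAMix on Noisy Scale-Invariant Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slow momentum enlarges the norm of scale-invariant parameters. A recent theory predicts that weight decay holds this norm at an equilibrium that grows at most linearly in the weight of the slow buffer. That theory freezes Adam's divisor when a gradient enters memory. We determine how far its picture extends to AdEMAMix with the live divisor. Our setting is any $C^1$ scale-invariant loss in fixed dimension $d\ge2$, with nondegenerate Gaussian tangent noise, gradient clipping, and constant optimizer coefficients. Let $\beta$ and $\beta_2$ be the slow and second-moment retentions, and let the fast retention lie below $\min(\beta,\sqrt{\beta_2})$. If $\beta^4<\beta_2$, every moment of the norm is bounded, uniformly in time and in the regularizer $\varepsilon\in[0,1]$. If $\beta^4>\beta_2$, then at $\varepsilon=0$ there is no stationary distribution and the moments grow exponentially, whatever the weight decay. As $\varepsilon\to0$, the long-run root-mean-square norm is then $\varepsilon^{-\kappa+o(1)}$, where $\kappa=1-2\log\beta/\log\beta_2$. The usual choice $\beta=0.9999$, $\beta_2=0.999$ lies in this second regime, with $\kappa\approx4/5$.

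## 1 Introduction

Long optimizer memory has become a practical tool in language-model pretraining. AdEMAMix (Pagliardini et al., 2025) adds a slow momentum buffer of weight $\alpha$ to AdamW. Graldi et al. (2026) trace much of its benefit to geometry: slow memory enlarges the norm of scale-invariant parameters, which then rotate more slowly. In their model, weight decay balances this growth at a stationary radius up to about $1+\alpha$ times that of AdamW.

Two premises support this prediction. The mean squared radius is assumed to be finite and stationary. In addition, each gradient keeps the divisor it had when it entered the buffer, whereas the optimizer divides the entire buffer by the current divisor. Graldi et al. find the second premise accurate to about 4% in their runs, which warm up the slow buffer. One might therefore hope to remove both premises.

The obstacle is a feedback loop. A larger norm makes new gradients smaller, smaller gradients shrink the divisor, and a smaller divisor amplifies the old gradients still held in slow memory. This enlarges the norm again. Weight decay opposes the loop, and so does gradient noise, which keeps refreshing the divisor.

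> *How long can optimizer memory be before noise and weight decay lose control of the parameter norm?*

The classical bound on Adam's update controls the norm when $\beta^2<\beta_2$ (see Ziyin et al., 2020). Beyond that range, earlier work gives an upper bound on updates that grows exponentially in time (Gould and Tanaka, 2024) and the response to a prescribed gradient spike (Patitucci and Mokhtari, 2026). Neither decides whether the optimizer's own noisy dynamics settle.

We answer the question for clipped, constant-coefficient AdEMAMix with a short fast memory, on scale-invariant losses with Gaussian tangent noise (Sec. 2). The boundary is $\beta^4=\beta_2$. It does not depend on the loss, the noise covariance, the dimension, the learning rate, the weight decay, or $\alpha>0$. We do not treat the boundary case itself.

**Our Contributions.** In this setting, at fixed dimension, we prove the following.

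- **Norm control beyond bounded updates.** For $\beta^4<\beta_2$, all moments of the norm are bounded uniformly in time and in $\varepsilon\in[0,1]$. This doubles the memory length covered by the classical condition.
- **Loss of equilibrium above the threshold.** For $\beta^4>\beta_2$ and $\varepsilon=0$, no stationary distribution exists, and we find the exact exponential growth rate of the moments. For small $\varepsilon>0$, we prove upper and lower bounds on the long-run radius with matching powers of $1/\varepsilon$.
- **Superlinear gain.** For $\beta^2>\beta_2$, $\varepsilon=0$, and large $\alpha$, a typical run reaches norm $\Omega(\alpha^\theta)$, where $\theta=\log\beta_2/(2\log\beta)>1$. The frozen-divisor model never exceeds $O(1+\alpha)$.

App. A compares these results with earlier work, including a fourth-power condition known from continuous-time analyses of Adam.

## 2 Background: AdEMAMix on a Noisy Scale-Invariant Loss

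### 2.1 AdEMAMix

**Definition 2.1 (Live-Divisor Update).** Start from a fixed $x_0\ne0$ and buffers $f_{-1}=m_{-1}=v_{-1}=0$. With all operations taken coordinatewise, set

$$
\begin{aligned}
f_t&=\beta_f f_{t-1}+(1-\beta_f)g_t, & m_t&=\beta m_{t-1}+(1-\beta)g_t,\\
v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2, & D_t&=\sqrt{v_t}+\varepsilon,\\
u_t&=(f_t+\alpha m_t)/D_t, & x_{t+1}&=\delta x_t-\eta u_t .
\end{aligned}
$$

Here $\eta,\alpha>0$, the weight-decay factor $\delta$ and the retentions $\beta,\beta_2$ lie in $(0,1)$, and $0\le\beta_f<\min(\beta,\sqrt{\beta_2})$. We allow $\varepsilon\in[0,1]$, with $0/0=0$, and omit bias correction.

Every proof below also applies when $f_t$ is deleted, which gives AdamW with momentum $\beta$.

### 2.2 Scale Invariance and Tangent Noise

Write $r_t=\|x_t\|$ and $\hat x_t=x_t/r_t$. If $x_t=0$, let $\hat x_t$ be a fixed unit vector.

**Assumption 2.2 (Noisy Scale-Invariant Loss).** Let $d\ge2$, and let $L\in C^1(\mathbb R^d\setminus\{0\})$ satisfy $L(sx)=L(x)$ for all $s>0$. Let the $\xi_t$ be independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma\succ0$. The optimizer receives the gradient of $L(x)+\langle\xi_t,\hat x\rangle$, clipped to norm $G\in(0,\infty)$:

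$$
a_t=\nabla L(\hat x_t)+(I-\hat x_t\hat x_t^\top)\xi_t,
\qquad
g_t=\frac{a_t}{\max(r_t,\|a_t\|/G)} .
$$

For $L=0$ and isotropic noise, $a_t$ is the noisy-sphere input of Graldi et al. (2026, App. D.1). We retain the factor $1/r_t$ that a true gradient carries. Clipping is part of their pretraining protocol.

Definition 2.1 and Assumption 2.2 are in force throughout. We write $b=\sqrt{\beta_2}$ and, when $\beta>b$,

$$
\Lambda=\frac{\beta}{b},\qquad
\theta=\frac{\log b}{\log\beta},\qquad
\kappa=\frac{\log\Lambda}{\log(1/b)}=1-\frac1\theta .
$$

## 3 The Divisor Puzzle

Let $e_n=(1-\beta_f)\beta_f^n+\alpha(1-\beta)\beta^n$. The frozen-divisor model replaces $u_t$ by $\sum_{k\le t}e_{t-k}\,g_k/D_k$. Each coordinate of $g_k/D_k$ has magnitude at most $(1-\beta_2)^{-1/2}$. For every choice of retentions and every $\varepsilon$, the modeled radius therefore obeys

$$
r_t^{\mathrm{frozen}}\le r_0+\frac{\eta(1+\alpha)\sqrt d}{(1-\delta)\sqrt{1-\beta_2}} .
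\tag{3.1}
$$

The live update behaves differently. While new gradients are negligible, $m_t$ decays like $\beta^t$ and $\sqrt{v_t}$ like $b^t$. If $\beta>b$, their ratio grows like $\Lambda^t$. *Can new gradients remain negligible when noise is injected at every step?*

A heuristic calculation locates the answer. Suppose $r_t\approx\Lambda^t$. A typical gradient coordinate has size $1/r_t\approx\Lambda^{-t}$, which eventually exceeds $b^t$ and refreshes the divisor. Near a coordinate axis, however, tangency suppresses the gradient along that axis by a further factor. If the other parameter coordinates are of order one, this gradient coordinate has size $1/r_t^2$. It fails to refresh its divisor when $\Lambda^{-2}<b$, which is the condition $\beta^4>\beta_2$.

## 4 Memory-Induced Norm Runaway

### 4.1 Noise Controls the Norm Below the Threshold

The calculation above could fail if the other coordinates became very small. The first result shows that this is too unlikely to affect the boundedness of any moment.

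**Theorem 4.1 (Uniform Moment Bounds).** If $\beta^4<\beta_2$, then for every $p>0$,

$$
\sup_{0\le\varepsilon\le1}\ \sup_{t\ge0}\ \mathbb E\,r_t^p<\infty .
$$

The proof is in App. C. The new range is $\beta^4<\beta_2\le\beta^2$, where the classical bound on the update is unavailable.

### 4.2 Long Bursts Above the Threshold

Above the threshold, noise can place the optimizer in a state from which the norm grows for a very long time. We measure the size of a state by

$$
W_t=1+r_t+\|m_{t-1}/D_{t-1}\|,
$$

which is comparable to $1+r_{t-1}+r_t$ (Lemma B.1).

**Proposition 4.2 (Probability of a Long Burst).** Let $\beta^4>\beta_2$ and fix $\Lambda_1\in(1/\beta,\Lambda)$. There are a constant $C_*$ and, for each integer $\ell\ge1$, a constant $\chi_\ell$ with the following property. Let $K\ge2$, $\chi\ge\max(K,\chi_\ell)$, and $\varepsilon\in[0,1]$. From any stopping time $t$ with $W_t\le K$, the event

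$$
r_{t+n}\ge K^{-C_*}\Lambda_1^{\,n}
\quad\text{for all }1\le n\le\chi^\ell\text{ such that }\varepsilon\le K^{-C_*}b^n
$$

has conditional probability at least $\exp(-C_*K^2-C_*\log K\log\chi)$.

The construction is in App. D. Since $C_*$ does not depend on $\ell$, a burst of length $T$ has probability $T^{-o(1)}$ at fixed $K$ and $\varepsilon=0$. This tail is heavier than every power law, so bursts eventually dominate the run.

### 4.3 The Equilibrium Is Lost

**Theorem 4.3 (No Stationary Radius).** Let $\beta^4>\beta_2$ and $\varepsilon=0$.

1. For every $p>0$, $(\mathbb E\,r_t^p)^{1/(pt)}\to\Lambda$ as $t\to\infty$.
2. Almost surely, for every $K$, at most $T^{o(1)}$ of the first $T$ steps satisfy $\max(r_{t-1},r_t)\le K$.
3. The Markov chain $(x_t,f_{t-1},m_{t-1},v_{t-1})$ has no stationary probability distribution.

A positive $\varepsilon$ bounds the norm. To leading logarithmic order, it then sets the long-run radius.

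**Theorem 4.4 (The Regularizer Sets the Radius).** Let $\beta^4>\beta_2$. For $\varepsilon>0$, let $\bar R_\varepsilon^2$ be either the lower or the upper limit of $T^{-1}\sum_{t<T}\mathbb E\,r_t^2$ as $T\to\infty$. With all other parameters fixed,

$$
\bar R_\varepsilon=\varepsilon^{-\kappa+o(1)}\qquad(\varepsilon\to0).
$$

Both proofs are in App. E. Since $\beta^4>\beta_2$ is equivalent to $\kappa>1/2$, the exponent of $1/\varepsilon$ jumps from $0$ to $1/2$ across the threshold.

> **Takeaway.** In this model, noise and weight decay control the norm uniformly in $\varepsilon$ when the slow half-life is less than four times the second-moment half-life. When it is more than four times as long, no decay factor $\delta\in(0,1)$ does so.

## 5 Consequences for the Frozen-Divisor Model

### 5.1 The Gain Is Superlinear

A burst along an axis may take very long to appear. A second departure from (3.1) needs no rare event.

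**Proposition 5.1 (Peak Radius Without Warmup).** Let $\beta^2>\beta_2$, $\varepsilon=0$, and $q<1$. There are $c,C>0$, independent of $\alpha$, such that for all sufficiently large $\alpha$,

$$
\mathbb P\Big(\max_{t\le C\log\alpha}r_t\ge c\,\alpha^{\theta}\Big)\ge q .
$$

The proof is in App. F. At $\varepsilon=0$, we obtain three regimes.

| Retentions | Peak radius at large $\alpha$ | Long-run behavior |
|---|---|---|
| $\beta^2<\beta_2$ | $O(\alpha)$ (classical) | bounded on every path (classical) |
| $\beta^4<\beta_2<\beta^2$ | $\Omega(\alpha^\theta)$, with $1<\theta<2$ | all moments bounded |
| $\beta^4>\beta_2$ | $\Omega(\alpha^\theta)$, with $\theta>2$ | no stationary distribution |

### 5.2 Where the Usual Settings Lie

The MLP experiment of Graldi et al. (2026, App. D.2) uses $\beta=\beta_2=0.99$ and $\varepsilon=0$, which is in the first regime. Their language-model targets, $\beta=0.9999$ and $\beta_2=0.999$, are in the third, with $\theta\approx5$ and $\kappa\approx4/5$. Under Assumption 2.2 with those retentions held constant, the frozen-divisor model underestimates the long-run radius by a factor of at least $\varepsilon^{-\kappa+o(1)}$ as $\varepsilon\to0$.

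This does not contradict their measurements. Those runs have a finite horizon, a long warmup, and large, approximately invariant matrices. Our constants depend on $d$, and the burst we construct requires $d-1$ buffer coordinates to be small together. We make no claim that it occurs within a practical pretraining budget. The results limit what a general stationary theory of the optimizer can assert.

> **Takeaway.** At the usual retentions, the frozen-divisor radius cannot approximate the live radius uniformly in time and $\varepsilon$. Normalizing gradients before they enter memory restores the bound (3.1).

## 6 Conclusion

For constant-coefficient AdEMAMix under Assumption 2.2, uniform control of the parameter norm extends to $\beta^4<\beta_2$ and fails for $\beta^4>\beta_2$. The failure combines the inverse-radius scaling of gradients, their tangency, and a coordinatewise divisor that forgets faster than the momentum. The boundary case, the waiting time for a burst in high dimension, and the existence of a unique stationary law below the threshold are not settled here.

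## A Related Work

**Norm Equilibrium and Optimizer Memory.** Wan et al. (2021), Kosson et al. (2024), and Wen et al. (2026) derive equilibrium norms of scale-invariant parameters under assumptions on the gradient or update statistics. Heo et al. (2021) use tangency to track the radial part of momentum, and (D.1) is a recursion of that kind. Graldi et al. (2026) and Zhu et al. (2026, Prop. E.1) compute the norm inflation due to slow momentum in models with uncorrelated inputs. We keep the dependence of both the gradient and the coordinatewise divisor on the trajectory.

**Mismatched Moment Timescales.** The condition $\beta^2<\beta_2$ appears in the analysis of Reddi et al. (2018). Ziyin et al. (2020) bound Adam's update under it and remove the restriction by normalizing before averaging. Bound (3.1) is their argument. Xie and Li (2024) relate AdamW to an $\ell_\infty$ constraint when $\beta\le\beta_2$.

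Outside the bounded-update region, Gould and Tanaka (2024) prove an exponential upper bound in a continuous-time model and observe exponential growth in transformers. Theorem 4.3 shows that, in our noise model, the corresponding rate $\Lambda$ is attained by every moment when $\beta^4>\beta_2$. Theorem 4.1 excludes lasting growth when $\beta^4<\beta_2$. Patitucci and Mokhtari (2026) prove amplification of a prescribed spike. Bai et al. (2026) study free decay of the second moment on degenerate polynomials, and Zhang et al. (2022) prove divergence at small $\beta_2$ on a designed finite sum. Our lower bounds hold for every loss in Assumption 2.2, with weight decay and clipping.

**The Fourth-Power Condition.** Continuous-time analyses of Adam use a Lyapunov function with a kinetic term proportional to $\sum_i m_i^2/\sqrt{v_i}$. It dissipates when the second moment forgets at most four times as fast as the momentum (Barakat and Bianchi, 2021; see also Belotto da Silva and Gazeau, 2020). The factor four is therefore known as a sufficient condition for convergence of the limiting differential equation, and the same kinetic term grows in our bursts. Those results do not give moment bounds at a fixed step size that are uniform in $\varepsilon$, nor a converse. To our knowledge, Theorems 4.1, 4.3, and 4.4 are new.

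## B Pathwise Bounds and Noise Estimates

Positive constants $c,C$ may depend on $d,L,\Sigma,G,x_0$ and the optimizer coefficients, but never on $\varepsilon$ or on time. The notation $\asymp$ means comparable up to such constants. Let $\mathcal F_t$ be the history before $\xi_t$ is drawn. Put

$$
y_t=\frac{m_t}{D_t},\qquad
N_t=f_t+\alpha m_t=\sum_{k\le t}e_{t-k}g_k=B_t+e_0g_t,\qquad
\tau_{t,i}=\sqrt{1-\hat x_{t,i}^2},
$$

where $B_t$ is $\mathcal F_t$-measurable and $e_n\asymp\beta^n$. Scale invariance gives $g_t\perp\hat x_t$, hence $|g_{t,i}|\le\tau_{t,i}\|g_t\|$. Clipping gives $\|f_t\|,\|m_t\|,\|\sqrt{v_t}\|\le G$. For $k\le t$,

$$
c\,b^{t-k}|g_{k,i}|\le\sqrt{v_{t,i}}\le\sum_{l\le t}b^{t-l}|g_{l,i}|,
\qquad D_{t,i}\ge bD_{t-1,i}.
\tag{B.1}
$$

If $\beta<b$, the first inequality and a geometric sum give $\|u_t\|\le C$, and Theorem 4.1 follows. From now on $\beta\ge b$. When $\beta=b$, let $\Lambda$ be any number in $(1,1/\beta)$. In both cases put $\kappa=\log\Lambda/\log(\Lambda/\beta)$, which agrees with Sec. 2 when $\beta>b$.

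### B.1 Growth of the Normalized Buffer

**Lemma B.1 (Pathwise Bounds).**

1. $|f_{t,i}|\le CD_{t,i}$, and hence $|u_{t,i}-\alpha y_{t,i}|\le C$.
2. The positive and negative parts of $y$ satisfy $y^\pm_{t+n,i}\le\Lambda^n(y^\pm_{t,i}+C)$. Moreover, $W_{t+n}\le C\Lambda^nW_t$, and $W_t\asymp1+r_{t-1}+r_t$ for $t\ge1$.
3. If $D_{t,i}>0$ and $|g_{k,i}|\le\Gamma$ for $s\le k\le t$, then
$$
\frac1{D_{t,i}}\sum_{k=s}^t\beta^{t-k}|g_{k,i}|\le C\Big(\frac{\Gamma}{D_{t,i}}\Big)^{\kappa}.
$$
In particular, $W_t\le C\varepsilon^{-\kappa}$ when $\varepsilon>0$.

*Proof.* Part 1 follows from (B.1) and $\beta_f<b$.

For part 2, we have $y_{t,i}=\beta(D_{t-1,i}/D_{t,i})y_{t-1,i}+(1-\beta)g_{t,i}/D_{t,i}$. By (B.1), $y^\pm_{t,i}\le\Lambda y^\pm_{t-1,i}+C$, which we iterate. The claims about $W$ follow from part 1 and $\eta u_{t-1}=\delta x_{t-1}-x_t$.

For part 3, put $Q=\Gamma/D_{t,i}$. The term of age $n=t-k$ is at most $C\min(\Lambda^n,\beta^nQ)$. These two geometric sequences cross at the value $Q^\kappa$, so the sum is at most $CQ^\kappa$. Taking $\Gamma=G$ and using $D_{t,i}\ge\varepsilon$ bounds $y_t$. Since $\delta<1$, this also bounds $r_t$. ∎

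### B.2 Two Steps Refresh Every Divisor

Call step $t$ *$\rho$-active* if $\min(|g_{t,j}|,|N_{t,j}|)\ge\rho\,\tau_{t,j}$ for every $j$.

**Lemma B.2 (Two-Step Refresh).** Let $K\ge1$ and $h\ge\rho>0$. Suppose that steps $t-1$ and $t$ are $\rho$-active, that $r_{t-1},r_t\le K$, and that $D_{t-1,j}\le h(1+|N_{t-1,j}|/\rho)$ for every $j$. Then $\sqrt{v_{t,i}}\ge c\rho^2/(hK)$ for every $i$.

*Proof.* If $\tau_{t-1,i}\ge1/\sqrt2$, then $|g_{t-1,i}|\ge\rho/\sqrt2$, and (B.1) suffices. Otherwise, any $j\ne i$ has $\tau_{t-1,j}\ge1/\sqrt2$. Thus $|N_{t-1,j}|\ge\rho/\sqrt2$ and $|u_{t-1,j}|\ge\rho/(3h)$. It follows that $|x_{k,j}|\ge c\rho/h$ for some $k\in\{t-1,t\}$. At that time $\tau_{k,i}\ge|x_{k,j}|/K$, so $|g_{k,i}|\ge c\rho^2/(hK)$. Apply (B.1). ∎

### B.3 Conditional Noise Estimates

Call step $t$ *$\chi$-thin* if, for some $j$,

$$
\min\big(|a_{t,j}|,\ |r_tB_{t,j}+e_0a_{t,j}|\big)<\tau_{t,j}/\chi .
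$$

An unclipped step that is not $\chi$-thin is $1/(\chi r_t)$-active.

Given $\mathcal F_t$, the vector $a_t$ is Gaussian on $\hat x_t^\perp$. Its mean has norm at most $C$, and its covariance eigenvalues on that space lie in $[c,C]$. In particular, $a_{t,j}$ has standard deviation comparable to $\tau_{t,j}$. Hence

$$
\mathbb P(\text{step }t\text{ is }\chi\text{-thin}\mid\mathcal F_t)\le C/\chi,
\qquad
\mathbb P(\|a_t\|>\chi\mid\mathcal F_t)\le Ce^{-c\chi^2}.
\tag{B.2}
$$

By successive conditioning, any $n$ specified steps are all thin with probability at most $(C/\chi)^n$.

Let $S\subset\hat x_t^\perp\cap\{\|g\|\le G\}$ be determined by $\mathcal F_t$, with $(d-1)$-dimensional volume $|S|$. Bounding the Gaussian density on $r_tS$ from below gives

$$
\mathbb P(g_t\in S\mid\mathcal F_t)\ge c\,r_t^{d-1}|S|\exp\Big(-Cr_t^2\sup_{g\in S}\|g\|^2\Big).
\tag{B.3}
$$

To use (B.3) repeatedly, we must keep the iterate away from the origin.

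**Lemma B.3 (Avoiding the Origin).** Let $\mathcal B\subset\hat x_t^\perp\cap\{\|g\|\le G\}$ be a ball of radius $\gamma\le1$. Suppose that $\mathcal B$ is centered at zero, or that $\min_j\sqrt{v_{t-1,j}}\ge\gamma$. Then at least a third of the choices $g_t\in\mathcal B$, by volume, give $r_{t+1}\ge c\gamma^4$.

*Proof.* Choose $j$ with $\tau_{t,j}\ge1/\sqrt2$. Under the uniform law on $\mathcal B$, the coordinate $g_{t,j}$ has density at most $C/\gamma$. We have $|x_{t+1,j}|\ge|\psi(g_{t,j})|/(G+1)$, where

$$
\psi(s)=\delta x_{t,j}\Big(\sqrt{\beta_2v_{t-1,j}+(1-\beta_2)s^2}+\varepsilon\Big)-\eta(B_{t,j}+e_0s).
$$

If $\mathcal B$ is centered at zero, restrict to a half on which $x_{t,j}s\le0$. There $\psi'\le-\eta e_0$.

In the other case, use the whole ball. If $\delta|x_{t,j}|\le\eta e_0/2$, then $\psi'\le-\eta e_0/2$. Otherwise, $\psi''$ has constant sign and magnitude at least $c\gamma^2$ on $[-G,G]$.

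In each case, the relevant set $\{s:|\psi(s)|\le z\}$ has length at most $C(z+\sqrt z/\gamma)$. When $z$ is a small enough constant times $\gamma^4$, this excludes at most a sixth of $\mathcal B$. ∎

## C Proof of the Moment Bounds

*Proof of Theorem 4.1.* Here $\beta\Lambda<1$ and $\kappa<1/2$. It suffices to treat $p\ge1$. Fix $\zeta\in(0,1)$ with $2+6\zeta<1/\kappa$, and an integer $\ell$ with $\zeta(\ell-1)>p$. Constants may depend on these choices.

Put $Y_t=\|y_t\|_\infty$, and let $\bar r_t$ be the largest radius at times in $(t-2\ell,t]$. We show that, for all large $K$ and all $t$,

$$
\mathbb P\big(Y_t\ge K,\ \bar r_t\le K^{1+\zeta}\big)\le CK^{-\zeta(\ell-1)} .
\tag{C.1}
$$

On this event, suppose $y_{t,i}\ge K$. The negative case is symmetric. Lemma B.1(3) with $\Gamma=G$ gives

$$
\varepsilon\le D_{t,i}\le CK^{-1/\kappa}.
\tag{C.2}
$$

*Step 1 (the radius was large, with at most one exception).* Let $n=\lfloor\log_\Lambda K\rfloor-C_0$, with $C_0$ a large integer. By Lemma B.1(1,2),

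$$
u_{s,i}\ge cK\Lambda^{s-t}\qquad(t-n\le s\le t).
$$

The same lemma and $y_{-1}=0$ force $t\ge n$.

Consider $s\in(t-n,t]$. If $x_{s-1,i}\le0$, then $x_{s,i}\le-\eta u_{s-1,i}$. If $x_{s+1,i}\ge0$, then $x_{s,i}\ge\eta u_{s,i}$. Once this coordinate is nonpositive, it stays negative for the rest of the window. The remaining case, $x_{s-1,i}>0>x_{s+1,i}$, therefore occurs for at most two consecutive times. If it occurs at both $s$ and $s+1$, use $|x_{s,i}|+|x_{s+1,i}|\ge\eta u_{s,i}$. Thus

$$
r_s\ge cK\Lambda^{s-t}\quad\text{for all }s\in(t-n,t]\text{ except possibly one time }s^* .
$$

*Step 2 (the exception cannot inflate a divisor alone).* Discard the event that $\|a_s\|>K^\zeta$ somewhere in this window. By (B.2), its probability is negligible in (C.1). Then

$$
\|g_s\|\le CK^{\zeta-1}\Lambda^{t-s}\qquad(s\le t,\ s\ne s^*),
$$

where clipping supplies the bound for $s\le t-n$. Since $\beta\Lambda<1$, every $s\in(t-2\ell,t]$ satisfies

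$$
\sum_{k\le s,\ k\ne s^*}\beta^{s-k}\|g_k\|\le CK^{\zeta-1}.
$$

If $s^*\le s$, the expansion of $N_s$ now gives $\beta^{s-s^*}|g_{s^*,j}|\le C|N_{s,j}|+CK^{\zeta-1}$. Using $b\le\beta$, (B.1), and (C.2), we obtain in all cases

$$
D_{s,j}\le C|N_{s,j}|+CK^{\zeta-1}\qquad\text{for every }j.
\tag{C.3}
$$

*Step 3 (many recent steps must be thin).* Split $(t-2\ell,t]$ into $\ell$ consecutive pairs. At least $\ell-1$ pairs avoid $s^*$, and their steps are unclipped for large $K$.

Suppose such a pair contains no $K^\zeta$-thin step. Both steps are then $\rho$-active with $\rho=K^{-1-2\zeta}$. By (C.3), Lemma B.2 applies with $h=CK^{\zeta-1}$ and radius bound $K^{1+\zeta}$. Together with (B.1), it gives $D_{t,i}\ge cK^{-2-6\zeta}$. This contradicts (C.2) for large $K$.

At least $\ell-1$ of the last $2\ell$ steps are therefore thin, and (B.2) proves (C.1).

*Step 4 (weight decay absorbs the remainder).* Let $Z_t=Y_t\mathbf 1\{\bar r_t\le(Y_t/2)^{1+\zeta}\}$. Applying (C.1) to each dyadic range $K\le Z_t<2K$ gives $\|Z_t\|_{L^p}\le C$. Also, $Y_t\le Z_t+2\bar r_t^{1/(1+\zeta)}$. With $M_t=\max_{s\le t}\|r_s\|_{L^p}$, the parameter update and Jensen's inequality give

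$$
\|r_{t+1}\|_{L^p}\le\delta M_t+C+CM_t^{1/(1+\zeta)} .
$$

Choose $M\ge r_0$ with $\delta M+C+CM^{1/(1+\zeta)}\le M$. By induction, $M_t\le M$ for all $t$. No constant depends on $\varepsilon$. ∎

## D Construction of a Long Burst

*Proof of Proposition 4.2.* Now $\beta^2>b$ and $\beta\Lambda_1>1$. Constants may depend on $\Lambda_1$, but not on $K$, $\chi$, or $\ell$. Since $K\ge2$, constant factors can be absorbed into powers of $K$.

At each step we prescribe an event, chosen using the past, and we multiply the conditional probabilities. We stop early if the condition on $\varepsilon$ in the proposition ceases to hold.

*Step 1 (leave the origin and fill the divisors).* Suppose first that $r_t<c_0$, for a small constant $c_0$. With probability at least $c$, we have $1\le\|a_t\|\le2$ and $\langle a_t,B_t\rangle\ge0$. Then $\|N_t\|\ge e_0\min(G,1)$, so

$$
r_{t+1}\ge\frac{\eta\|N_t\|}{G+1}-c_0\ge c_0 .
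$$

We may thus start with radius at least $c_0$. For any bounded number of steps, $W\le CK$ by Lemma B.1.

For the next two steps, take $g$ in the centered tangent ball of radius $\min(G,1)$. Require that the step is $c$-active, that $\|m\|\ge c$ afterward, and that the next radius is at least $c$. For small $c$, the first two conditions exclude only thin slabs and a small ball. By Lemma B.3, at least a quarter of the ball remains. Lemma B.2, with $h=G+1$, then gives $\sqrt{v_j}\ge c/K$ for every $j$.

*Step 2 (create radial momentum).* Take $n_*$ steps with $\|g\|\le\min(G,1)\,b^{n_*}$, keeping the radius bounded below by Lemma B.3. Here $n_*$ is a large constant. After $n\in\{n_*-1,n_*\}$ such steps,

$$
c\beta^n\le\|m\|\le C\beta^n,\qquad \|f\|\le Cb^n,
$$

with constants independent of $n_*$. By Lemma B.1(1) and $D_i\le G+1$,

$$
\langle m,u\rangle\ge\sum_i\frac{\alpha m_i^2/2-f_i^2/(2\alpha)}{D_i}\ge c\beta^{2n}-Cb^n .
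$$

Fix $n_*$ so large that the right side is a positive constant $c'$ at $n=n_*$, and that $\frac{\beta}{1-\beta}(1+\sqrt d)\|m\|\le G/2$ at both values of $n$.

Put $z_s=\langle m_{s-1},x_s\rangle$. Tangency gives

$$
z_{s+1}=\delta\beta z_s-\eta\langle m_s,u_s\rangle .
\tag{D.1}
$$

If $|z_s|\ge\eta c'/2$ just before the last of these steps, omit that step. Otherwise, (D.1) gives $|z_{s+1}|\ge\eta c'/2$ just after it. Relabel the resulting time as $0$. We have

$$
|z_0|\ge c,\qquad c\le r_0\le W_0\le CK,\qquad \min_j\sqrt{v_{-1,j}}\ge c/K .
$$

*Step 3 (align the slow buffer with an axis).* Relabel coordinates so that $|x_{0,1}|$ is largest. A prime on a vector will denote deletion of its first coordinate. The vector

$$
g^*=\frac{\beta}{1-\beta}\Big(\big(z_0/x_{0,1},0,\dots,0\big)-m_{-1}\Big)
$$

is tangent at $x_0$ and has norm at most $G/2$.

Let $\gamma=K^{-C_1}$, where $C_1$ is chosen large after $n_0$ is fixed in Step 4. Require $\|g_0-g^*\|\le\gamma$ and, using Lemma B.3, $r_1\ge c\gamma^4$. After reflecting the first coordinate if necessary,

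$$
m_{0,1}=-\mu,\qquad c/K\le\mu\le G,\qquad \|m_0'\|\le\gamma .
$$

Signed permutations preserve the update rule and the estimates of App. B. By (B.3), Steps 1–3 together have probability at least $K^{-C}e^{-CK^2}$.

*Step 4 (a condition that sustains growth).* Define

$$
w_k=\frac{\mu\beta^k}{\sqrt{v_{k,1}}},\qquad E_k=\beta^kw_k ,
$$

so that $c/K\le w_0\le CK$. Let $\omega=c_1/K$, with $c_1$ small. We will maintain, for $k\ge1$,

$$
|g_{k,1}|\le\omega\sqrt{v_{k-1,1}} .
\tag{D.2}
$$

Suppose (D.2) holds through step $k$. Then $b^2\le v_{k,1}/v_{k-1,1}\le b^2+\omega^2\le(\beta/\Lambda_1)^2$. Hence

$$
\Lambda_1\le w_k/w_{k-1}\le\Lambda,\qquad E_k\ge\beta\Lambda_1E_{k-1}.
\tag{D.3}
$$

Moreover,

$$
|\beta^{-k}m_{k,1}+\mu|\le\sum_{l\ge1}\beta^{-l}\,\omega G(\beta/\Lambda_1)^{l-1}\le C\omega\le\mu/2 .
$$

For large $C_*$, the condition on $\varepsilon$ gives $\varepsilon\le\sqrt{v_{k,1}}$. Therefore $w_k/4\le-y_{k,1}\le3w_k/2$. Unrolling the parameter update yields

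$$
cw_k-CK\le x_{k+1,1}\le Cw_k+CK .
$$

In Steps 5 and 6, we will have $|y_{k,j}|\le(1-\beta_2)^{-1/2}$ for $j\ne1$. This implies $\|x_{k+1}'\|\le C_2K$, with $C_2$ independent of the lengths of those phases. Choose $n_0=\lceil C\log K\rceil$ so large that, as long as (D.2) holds,

$$
x_{k+1,1}\asymp w_k,\qquad \min(w_k,x_{k+1,1})\ge \max(1,C_2K)\qquad(k\ge n_0).
\tag{D.4}
$$

*Step 5 (wait for the first coordinate to dominate).* For $1\le k\le n_0$, require $\|g_k\|\le\gamma$ and $r_{k+1}\ge c\gamma^4$. For $0\le k\le n_0$ we then have

$$
\|m_k'\|\le\gamma,\qquad \min_j\sqrt{v_{k,j}}\ge cb^{n_0}/K,\qquad r_k,w_k\le CK\Lambda^{n_0}.
$$

For large $C_1$, these bounds give (D.2), $\|y_k'\|\le1$, and $\gamma\max(r_k,w_k)\le1$. By Lemma B.3 and (B.3), each step has probability at least $K^{-C}$.

*Step 6 (keep the other buffer coordinates small).* Let $n_1=\lceil C\log\chi\rceil>n_0$, with $C$ so large that (D.3) implies $E_{n_1}\ge\chi^8$. For $n_0<k\le n_1$, put $\gamma_k=\gamma w_{n_0}/w_{k-1}$ and require

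$$
|m_{k,j}|\le\gamma_k,\qquad m_{k,j}\,m_{k-1,j}\le0\qquad(j\ne1).
$$

Then $(1-\beta)|g_{k,j}|=|m_{k,j}|+\beta|m_{k-1,j}|$. This gives both $|y_{k,j}|\le(1-\beta_2)^{-1/2}$ and $\|g_k'\|\le C\gamma_k$.

Inductively, tangency and (D.4) give $|g_{k,1}|\le\|g_k'\|\|x_k'\|/x_{k,1}\le C\gamma_kK/w_{k-1}$. Since $E_k$ increases,

$$
\frac{|g_{k,1}|}{\sqrt{v_{k-1,1}}}
\le\frac{C\gamma Kw_{n_0}}{\mu E_{k-1}}
\le\frac{C\gamma K}{\mu\beta^{n_0}}\le\omega
$$

for large $C_1$. Thus (D.2) persists.

The prescribed values of $g_k'$ fill a box with sides at least $\gamma_k$. Each lifts to a unique tangent vector, of norm at most $C\gamma_k\le G$. The lifted set has volume at least $\gamma_k^{d-1}$, because projection does not increase volume. Finally, $r_k\gamma_k\asymp\gamma w_{n_0}\in[\gamma,1]$. By (B.3), each step again has probability at least $K^{-C}$.

*Step 7 (typical noise sustains the burst).* During the next $\lceil\chi^\ell\rceil$ steps, require only that:

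- $\|a_k\|\le\chi$ at every step;
- step $n_1+1$ is not $\chi$-thin;
- no $\ell+1$ consecutive steps are all $\chi$-thin.

By (B.2), the failure probability is at most

$$
C\chi^\ell e^{-c\chi^2}+C/\chi+2\chi^\ell(C/\chi)^{\ell+1}\le\tfrac12
$$

for $\chi\ge\chi_\ell$. We enlarge $\chi_\ell$ as needed below.

We prove by induction on $k>n_1$ that (D.2) holds and that

$$
\|x_k'\|\le\chi^4E_{k-1}/E_{n_1}.
\tag{D.5}
$$

At $k=n_1+1$, (D.5) follows from $C_2K\le\chi^4$. Suppose that (D.5) holds through $k$ and (D.2) holds through $k-1$.

By (D.4) and $E_{n_1}\ge\chi^8$, we have $\|x_k'\|\le x_{k,1}$ and $r_k\asymp w_{k-1}\ge\chi^8$. Step $k$ is therefore unclipped, and $\tau_{k,j}\ge1/\sqrt2$ for $j\ne1$. Since $|g_{k,1}|\le\chi\|x_k'\|/r_k^2$,

$$
\frac{|g_{k,1}|}{\sqrt{v_{k-1,1}}}\le\frac{C\chi^5}{\mu E_{n_1}}\le\omega ,
$$

where we used $\mu\omega\ge c/\chi^2$. This is (D.2) at $k$.

The latest step that is not thin lies in $[\max(n_1+1,k-\ell),k]$. By (B.1), it gives

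$$
D_{k,j}\ge\frac{cb^\ell}{\chi w_k}\ge\frac1{\chi^2w_k}\qquad(j\ne1).
$$

Also, $\|m_{n_1}'\|\le C/w_{n_1}$, and $\|g_l\|\le C\chi/w_l$ for $n_1<l\le k$. By (D.3) and $\beta\Lambda_1>1$,

$$
\|m_k'\|\le C\chi\beta^k\sum_{l=n_1}^k\frac1{E_l}\le\frac{C\chi\beta^k}{E_{n_1}} .
$$

Hence $\|u_k'\|\le C\chi^3E_k/E_{n_1}$, and

$$
\|x_{k+1}'\|\le(\delta\chi^4+C\chi^3)\frac{E_k}{E_{n_1}}\le\chi^4\frac{E_k}{E_{n_1}} .
$$

This closes the induction.

*Step 8 (collect the bounds).* For $k\ge n_0$, (D.3) and (D.4) give $r_{k+1}\ge(c/K)\Lambda_1^k$. The $O(\log K)$ earlier radii after the starting time are all at least $c\gamma^4$. The relabeling in Step 2 shifted time by a bounded amount, so the claimed radius bound holds for large $C_*$. The total probability is at least $\frac12e^{-CK^2}K^{-C(n_1+1)}$, as required. ∎

## E Proofs of the Long-Run Statements

### E.1 Zero Regularizer

*Proof of Theorem 4.3.*

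*Step 1 (growth of moments).* Lemma B.1 gives $r_t\le C\Lambda^t$. Apply Proposition 4.2 at time zero with $K=\max(2,W_0)$, $\ell=1$, and $\chi=t$. For large $t$, it gives $\mathbb E\,r_t^p\ge c\,t^{-C}\Lambda_1^{pt}$. Letting $\Lambda_1\uparrow\Lambda$ proves part 1.

*Step 2 (visits to bounded sets).* Fix $K\ge2$ and $\zeta\in(0,1/4)$. Let $V_T$ count the times $t<T$ with $W_t\le K$. Take $\chi=T^{1/\ell}$, with $\ell$ so large that the probability in Proposition 4.2 is at least $T^{-\zeta}$ for large $T$. Choose $n_K$ with $K^{-C_*}\Lambda_1^{n_K}>K$.

Let $t_1$ be the first visit to $\{W\le K\}$, and let $t_{j+1}$ be the first visit at or after $t_j+n_K$. A burst from $t_j$ excludes $t_{j+1}<T$. On $\{t_j<T\}$, therefore,

$$
\mathbb P(t_{j+1}<T\mid\mathcal F_{t_j})\le1-T^{-\zeta}.
$$

Every visit lies in one of the intervals $[t_j,t_j+n_K)$, so

$$
\mathbb P\big(V_T>n_K\lceil T^{2\zeta}\rceil\big)\le e^{-T^\zeta}.
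\tag{E.1}
$$

Apply Borel–Cantelli for integer $K$ and rational $\zeta$. Since $W_t\asymp1+r_{t-1}+r_t$, this proves part 2.

*Step 3 (no stationary law).* A stationary chain extends to all $t\in\mathbb Z$, and its buffers are then moving averages of the infinite past. Thus (B.1), the buffer bounds, and Lemma B.1(1,2) hold for it. The proof of Proposition 4.2 uses no other property of the initialization, so (E.1) holds as well. Then

$$
T\,\mathbb P(W_0\le K)=\mathbb E\,V_T=o(T)
$$

for every $K$. This is impossible, since $W_0$ is finite almost surely. ∎

### E.2 Returning from a Burst

For a time-averaged lower bound at $\varepsilon>0$, the chain must often return to states from which a burst can start.

**Lemma E.1 (Return to a Moderate Radius).** Let $\beta^4>\beta_2$ and $J=\log(1/\varepsilon)$. For all small $\varepsilon>0$ and every $t_0\ge1$,

$$
\mathbb P\Big(\min_{t_0\le t\le t_0+J^3}W_t\le J^{1/3}\ \Big|\ \mathcal F_{t_0}\Big)\ge\tfrac12 .
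$$

*Proof.* For small $\varepsilon$, Lemma B.1(3) gives $W_t\le1/\varepsilon$ at all times. Let $I=[t_0,t_0+J^3]$, $\zeta=(1-\kappa)/15$, and $\chi=J^\zeta$. Fix an integer $\ell>3/\zeta$, and choose an integer $n\asymp J$ with $G\beta^n\le\varepsilon$.

Consider the event that $\|a_t\|\le\chi$ throughout $I$, and that every $2\ell$ consecutive steps in $I$ contain two consecutive steps that are not $\chi$-thin. By (B.2), it fails with conditional probability at most $CJ^3(e^{-c\chi^2}+\chi^{-\ell})\le1/2$.

On this event, suppose for a contradiction that $W_t>J^{1/3}$ throughout $I$. Then, with $K_0=cJ^{1/3}$,

$$
\max(r_{t-1},r_t)\ge2K_0/\delta\qquad(t\in I).
\tag{E.2}
$$

*Step 1 (small recent gradients give a sublinear contribution).* Suppose that $s\le t$ lie in $I$, that $r_t\ge K_0$, and that

$$
r_k\ge cr_t\ \ (s\le k\le t),\qquad
r_k\le Cr_t\ \ (t-2\ell<k\le t),\qquad
b^{t-s}\le C/r_t .
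\tag{E.3}
$$

For small $\varepsilon$, we then have $t-s\ge2\ell$, and the steps in $[s,t]$ are unclipped with $\|g_k\|\le C\chi/r_t$. Since $\varepsilon\le1/r_t$, all divisors in the last $2\ell$ steps are at most $C\chi/r_t$.

Apply Lemma B.2 to a consecutive pair among those steps that are not thin, with $\rho=c/(\chi r_t)$. It gives $D_{t,i}\ge c/(\chi^3r_t^2)$ for every $i$. Lemma B.1(3) now yields

$$
\frac1{D_{t,i}}\sum_{k=s}^t\beta^{t-k}|g_{k,i}|\le C(\chi^4r_t)^\kappa=o(r_t).
\tag{E.4}
$$

The estimate is uniform as $\varepsilon\to0$, because $\chi^4K_0^{\kappa-1}\to0$.

*Step 2 (there are no sudden drops).* Call $t$ a *drop* if $r_t\ge K_0$ and $r_{t+1}<\delta r_t/2$. Suppose that a drop $t$ lies in the second half of $I$.

If $r_k>2(2/\delta)^{2\ell}r_t$ for some $k\in(t-2\ell,t)$, then $[k,t)$ contains a drop. The first such drop has radius greater than $2r_t$, and we replace $t$ by it. There are at most $2J$ replacements, since all radii are at most $1/\varepsilon$. We may thus assume the middle condition in (E.3), with $t-n\in I$.

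At a drop, $\eta\|u_t\|\le2r_t$ and $\eta\langle u_t,x_t\rangle\ge\delta r_t^2/2$. Up to a reflection, some coordinate therefore satisfies $x_{t,i},u_{t,i}\ge cr_t$, and hence $y_{t,i}\ge cr_t$.

Let $s\ge t-n$ be minimal such that $y_{k,i}>0$ on $[s,t]$. On this interval $u_{k,i}\ge-C$. Backward induction gives

$$
\delta x_{k,i}\ge x_{k+1,i}-C\ge\delta x_{k+1,i},
$$

so $x_{k,i}\ge x_{t,i}$ on $[s,t]$. This is the first condition in (E.3).

If $s=t-n$, the third condition follows from $Gb^n\le\varepsilon$. Gradients before $s$ then contribute at most $\varepsilon/D_{t,i}\le1$ to $y_{t,i}$.

If $s>t-n$, then $y_{s-1,i}\le0$, so those gradients make a nonpositive total contribution. Lemma B.1(2) gives $\Lambda^{t-s}\ge cr_t$, and the third condition follows from $b<1/\Lambda$.

In either case, (E.4) gives $y_{t,i}\le1+o(r_t)$, a contradiction. The second half of $I$ therefore contains no drop. By (E.2), $r_t\ge K_0$ there, except possibly at its first point.

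*Step 3 (the radius must decay).* Call $t$ *low* if $r_k\ge r_t/2$ for all $k\in[t-n,t]$. Start three quarters of the way through $I$. If the current time is not low, move back at most $n$ steps to a time with less than half the radius. Since $Jn=o(J^3)$ and the radii lie in $[K_0,1/\varepsilon]$, at most $2J$ moves reach a low time well inside the second half of $I$.

At a low time, (E.3) holds with $s=t-n$. Its middle condition follows from the absence of drops. Older gradients contribute at most $1$ to each $|y_{t,i}|$, so (E.4) gives $\|u_t\|=o(r_t)$. Hence $r_{t+1}\le\frac{1+\delta}{2}r_t$, and $t+1$ is again low. After $O(J)$ steps the radius is below $K_0$, contradicting Step 2. ∎

### E.3 Small Positive Regularizer

*Proof of Theorem 4.4.* Lemma B.1(3) gives $\bar R_\varepsilon\le C\varepsilon^{-\kappa}$.

For the lower bound, divide time into blocks of length $\lceil2J^3\rceil$. By Lemma E.1, with conditional probability at least $1/2$, the first half of a block contains a time with $W_t\le K:=J^{1/3}$. At the first such time, apply Proposition 4.2 with $\chi=J$, $\ell=2$, and

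$$
n=\Big\lfloor\frac{J-C_*\log K}{\log(1/b)}\Big\rfloor .
$$

With probability at least $\frac12\exp(-C_*J^{2/3}-C_*\log^2J)=\varepsilon^{o(1)}$, the block contains a radius of at least

$$
K^{-C_*}\Lambda_1^n=\varepsilon^{-\log\Lambda_1/\log(1/b)+o(1)} .
$$

The block length is $\varepsilon^{-o(1)}$, and the bounds are uniform over blocks. Averaging and then letting $\Lambda_1\uparrow\Lambda$ gives $\bar R_\varepsilon\ge\varepsilon^{-\kappa+o(1)}$. ∎

## F Proof of the Superlinear Gain

*Proof of Proposition 5.1.* In this proof, constants do not depend on $\alpha$. The constant in Lemma B.1(1) has this property.

Choose $i$ with $\tau_{0,i}>0$, and put $\nu=|g_{0,i}|$. This variable is positive almost surely, and its law does not depend on $\alpha$. Since $\mathbb E\|a_k\|\le C$, Markov's inequality gives constants $\nu_0,A>0$ such that, for every $n$, the event

$$
\nu\ge\nu_0,\qquad \sum_{k=1}^n\beta^{-k}\|a_k\|\le A\beta^{-n}
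$$

has probability at least $q$. Take the largest $n$ with $\beta^{-n}\le c_0\alpha$, where $c_0$ is small.

On this event, we show by induction that

$$
S_k:=\sum_{l=1}^kb^{-l}|g_{l,i}|\le\nu/2\qquad(0\le k\le n).
$$

Suppose this holds at $k$. For every $l\le k$, the buffer $m_{l,i}$ has the sign of $g_{0,i}$ and magnitude at least $(1-\beta)\beta^l\nu/2$. By (B.1), $D_{l,i}\le3\nu b^l/2$. Thus $|y_{l,i}|\ge(1-\beta)\Lambda^l/3$.

For large $\alpha$, the updates $u_{0,i},\dots,u_{k,i}$ therefore share a sign, and $r_{l+1}\ge c\alpha\Lambda^l$ for all $l\le k$. If $k<n$, the identity $b\Lambda=\beta$ gives

$$
S_{k+1}\le\frac C\alpha\sum_{l=1}^{k+1}\beta^{-l}\|a_l\|\le CAc_0\le\frac{\nu_0}{2}.
$$

This closes the induction. Finally, $\Lambda^n=(\beta^{-n})^{\theta-1}\asymp\alpha^{\theta-1}$, so $r_{n+1}\ge c\alpha^\theta$ with $n=O(\log\alpha)$. ∎
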